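# When Are Exchange Moves Needed? The Add-Delete Chain for Strongly Rayleigh Measures and DPPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize fast mixing of the add-delete (Glauber) chain for strongly Rayleigh (SR) measures, with or without a cardinality constraint. The chain cannot mix fast if some element almost never enters or leaves the current set. Our first main result is a converse: the relaxation time is at most a polynomial in the size of the ground set, divided by the smallest stationary flip probability of an element. This is tight up to the polynomial when the marginals are not extreme. Our second result covers arbitrary marginals: the chain mixes fast if and only if no subcube is a bottleneck. For Determinantal Point Processes (DPPs), it follows that one moderate eigenvalue with a spread-out eigenvector ensures fast mixing, whatever the rest of the spectrum.

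## 1 Introduction

The simplest Markov chain on subsets of $V=[N]$ adds or deletes one element at a time. Kang [13] proposed it for DPPs, but the accompanying mixing proof was incorrect [15, 17]. Li, Jegelka and Sra [15] obtained a guarantee for every SR measure by also allowing moves that exchange two elements. In their experiments the plain chain is slightly faster on one kernel and far slower on another, and they attribute the slowdown to concentration of the sample size. They also analyze the plain chain under a budget $|S|\le k$, assuming a contraction condition.

We ask *for which SR measures the exchange moves are needed*. To do without them, each element must at least be added or deleted reasonably often. For general distributions this says little. In the low-temperature Curie–Weiss model every spin flips at a constant rate, and mixing takes exponential time. We show that for SR measures this condition essentially decides the question.

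**Contributions.**

- We bound the relaxation time by $\mathrm{poly}(N)/\phi_*$, where $\phi_*$ is the smallest flip probability of an element (Theorem 1). The hypothesis consists of $N$ averages under the target measure. Nothing is assumed about these averages under conditioning.
- We derive an explicit kernel criterion for DPPs (Corollary 2). For measures with a transitive symmetry, we show that size concentration is the only obstruction (Corollary 3). Without symmetry it is not (Section 4).
- We prove a Cheeger inequality in which only subcubes need to be tested (Theorem 4). This characterizes fast mixing for all SR measures, including under a budget.

**Related work.** Chains with exchange moves are well understood [1, 2, 7, 9, 11]. For the add-delete chain, Rebeschini and Karbasi [17] and Li et al. [15] give sufficient conditions of contraction type.

The strongest result we know is due to Chen, Chen, Chen, Yin and Zhang [5]; see also [6, 10]. For strongly log-concave measures with downward closed support, it gives relaxation time $O((1+r_{\max})N)$, where $r_{\max}=\max_{S,i}\pi(S\cup\{i\})/\pi(S)$. For a DPP with kernel $L$, $r_{\max}=\max_iL_{ii}$. When $r_{\max}$ is moderate, that bound is much better than ours. Our results allow arbitrarily large $r_{\max}$ and supports that are not downward closed. To our knowledge they are the first conditions for this chain that are both necessary and sufficient.

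The statements are analogous to the Kannan–Lovász–Simonovits principle that half-spaces are essentially the worst cuts of a convex body [14]. Our proofs borrow the combination of conditioning and monotone couplings from [9, 12]. Quadratic exchange inequalities like Lemma 7 are also known; see [2].

### 1.1 Background and Formal Setup

A measure $\mu$ on $2^V$ is SR if $g_\mu(\zeta)=\sum_S\mu(S)\prod_{i\in S}\zeta_i$ is nonzero whenever all $\zeta_i$ have positive imaginary part. We study
$$\pi(S)\propto w_{|S|}\,\mu(S),\tag{1.1}$$
where $\mu$ is SR and $w\ge0$ is a log-concave sequence without internal zeros. Taking $w\equiv1$ gives SR measures, and $w_j=\mathbf 1\{j\le k\}$ gives the budget constraint. We assume that $\pi$ is not a point mass.

The *add-delete chain* [15, Algorithm 3] stays put with probability $1/2$. Otherwise it picks $i\in V$ uniformly and moves from $S$ to $S'=S\triangle\{i\}$ with probability $\pi(S')/(\pi(S)+\pi(S'))$. Its relaxation time $t_{\rm rel}$ is the inverse spectral gap, and the mixing time satisfies [8]
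$$\tau_{X_0}(\varepsilon)\le t_{\rm rel}\,\bigl(\log\pi(X_0)^{-1}+\log\varepsilon^{-1}\bigr).$$
We say the chain mixes fast if $t_{\rm rel}$ is polynomial in $N$.

An *$i$-edge* is a pair $e=\{S,S+i\}$ with $i\notin S$. Its capacity is $c(e)=\min\{\pi(S),\pi(S+i)\}$. Put
$$\mathcal E(f)=\sum_{e=\{x,x'\}}c(e)\,(f(x)-f(x'))^2 .$$
The Dirichlet form of the chain lies between $\mathcal E/(4N)$ and $\mathcal E/(2N)$. Hence
$$2N\sup_f\frac{\mathrm{Var}_\pi f}{\mathcal E(f)}\le t_{\rm rel}\le4N\sup_f\frac{\mathrm{Var}_\pi f}{\mathcal E(f)}.\tag{1.2}$$

We use four known facts about SR measures.

- **(F1)** [3] They are pairwise negatively correlated, and their size distribution is log-concave without internal zeros. They are closed under projection and under conditioning on $i\in S$, on $i\notin S$, on $|S|=k$, or on $|S|\in\{k,k+1\}$.
- **(F2)** [3, Theorem 4.19] If sizes $k$ and $k+1$ both have positive probability, the two conditional laws have a coupling $(S,T)$ with $S\subset T$.
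- **(F3)** [4] The inequality $\partial_ig_\mu\,\partial_jg_\mu\ge g_\mu\,\partial_i\partial_jg_\mu$ holds on all of $\mathbb R^N$.
- **(F4)** [1, Theorem 2.3] If $\nu$ is SR and supported on one size, then $\mathrm{Var}_\nu f\le\sum\min\{\nu(S),\nu(T)\}(f(S)-f(T))^2$. The sum is over unordered pairs with $|S\triangle T|=2$.

A *subcube* is obtained by fixing the membership of some elements; the other elements are *free*. By (F1), the class (1.1) is closed under conditioning on subcubes, and $p_k=\pi(|S|=k)$ is unimodal. We write $X_i=\mathbf 1\{i\in S\}$ and $\|u\|_\nu^2=\mathbb E_\nu u^2$. The letter $C$ denotes universal constants.

## 2 Fast Mixing from Flip Probabilities

Define
$$\phi_i=\sum_{S\not\ni i}\min\{\pi(S),\pi(S+i)\},\qquad v_i=\mathrm{Var}_\pi X_i .$$
Up to a factor of two, $\phi_i$ is the stationary probability that an attempted update of $i$ succeeds. Call $i$ *active* if $v_i>0$, and let $\phi_*\le 1$ be the smallest $\phi_i$ over active elements.

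**Theorem 1.** *For every $\pi$ of the form (1.1),*
$$2N\max_{i\ \mathrm{active}}\frac{v_i}{\phi_i}\ \le\ t_{\rm rel}\ \le\ \frac{CN^{18}}{\phi_*}.$$
*In particular, if all active elements have $v_i\ge N^{-O(1)}$, then $t_{\rm rel}$ and $1/\phi_*$ agree up to factors polynomial in $N$.*

The lower bound is (1.2) with $f=X_i$. Appendix A proves the upper bound, and we outline the idea here.

By (F4), it suffices to show that a function $f$ with small $\mathcal E(f)$ varies little under exchanges. We record its variation under each exchange $i\to j$ in an array. This array barely changes if we move to a neighboring size, or fix an element whose presence is strongly correlated with the size. If $\phi_i$ is large, a short and cheap sequence of such steps ends by fixing $i$. At that point no exchange involves $i$, so row $i$ of the array is zero. Hence that row was small to begin with.

The following two corollaries are proved in Appendix C.

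**Corollary 2.** *If $\pi$ is SR, then $\phi_i\ge\mathrm{Cov}(X_i,|S|)$. For the DPP $\pi(S)\propto\det L_S$ with $L\succeq0$,*
$$t_{\rm rel}\le CN^{18}\Big/\min_{i:\,L_{ii}>0}\bigl[L(I+L)^{-2}\bigr]_{ii}.$$

Suppose $L$ has one eigenvalue in $[N^{-a},N^a]$ with a unit eigenvector whose entries all have modulus at least $N^{-a}$. The denominator is then at least $N^{-3a}/4$. The other eigenvalues may be zero or arbitrarily large.

**Corollary 3.** *Let $\pi$ of the form (1.1) be invariant under a transitive group of permutations of $V$, and put $q=1-\max_kp_k$. Then*
$$2Nv_1/q\le t_{\rm rel}\le CN^{19}/q.$$

**Remarks.** Each $\phi_i$ is the $\pi$-mean of $\mathbf 1\{i\notin S\}\min\{1,\pi(S+i)/\pi(S)\}$. The hypothesis of Theorem 1 can therefore be checked by sampling, for instance with a chain that does use exchanges. Corollary 3 shows that, under symmetry, the explanation of slow mixing offered in [15] is complete.

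## 3 Fast Mixing for Arbitrary Marginals

The two bounds of Theorem 1 separate when some elements are almost always present or absent. Section 4 shows that this is unavoidable. We then test intersections of single-element events. Let
$$\Phi=\min\Bigl\{\frac{c(\partial F)}{\pi(F)}:\ F\text{ a subcube},\ 0<\pi(F)\le\tfrac12\Bigr\},$$
where $c(\partial F)$ is the total capacity of the edges leaving $F$.

**Theorem 4.** *For every $\pi$ of the form (1.1),*
$$N/\Phi\ \le\ t_{\rm rel}\ \le\ CN^{22}/\Phi^2.$$

The usual Cheeger inequality tests all families of sets. Here the at most $3^N$ subcubes suffice. The proof, in Appendix B, splits $2^V$ along elements that rarely flip and applies Theorem 1 to each piece.

## 4 Examples

**Spanning trees.** Let $G$ be a graph with $N$ edges and terminals $a,b$, such that adding a new edge $ab$ makes it 2-connected. Let $\pi$ be uniform on the spanning trees of $G$ together with the two-component spanning forests that separate $a$ from $b$. This is a projection of the uniform spanning tree of $G+ab$, so it is SR [3].

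Let $\ell_e$ be the probability that $e$ lies on the $a$–$b$ path of a uniform spanning tree of $G$. That path is distributed as loop-erased random walk [16]. We have $\phi_e=\pi(\text{tree})\,\ell_e$. In $G+ab$, any given edge can be inserted into or removed from a spanning tree by one exchange, and these maps are at most $N$-to-one. Hence $\pi(\text{tree})\ge1/(N+1)$ and $v_e\ge1/(2N+2)$. Theorem 1 gives
$$\frac1{2\min_e\ell_e}\le t_{\rm rel}\le\frac{CN^{19}}{\min_e\ell_e}.$$

Now take a ladder with $r$ rungs, with $a,b$ the ends of the first rung. Only one of its at least $2^{r-1}$ spanning trees has the last rung on the path, so the chain is exponentially slow. Yet $\pi(\text{forest})$, the effective resistance between $a$ and $b$ in $G+ab$, lies in $[1/3,1/2]$. Slow mixing thus occurs without size concentration.

**Rare elements.** In $\mathbb R^3$ take $b_0=e_1$, $b_2=e_2$, $b_4=e_3$ and
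$$b_1=\sqrt\delta\,(e_1+e_2),\qquad b_3=\sqrt\delta\,(e_2+e_3),\qquad b_5=\sqrt\delta\,e_3 .$$
Choose a triple with probability proportional to its squared determinant, and let $S$ be its intersection with $\{1,2,3,4\}$. This measure is determinantal, hence SR.

Label states by $S\triangle\{2,4\}$. As $\delta\to0$, the label $\emptyset$ has mass $1-O(\delta)$. The labels $\{1\}$, $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{4\}$ have mass $\Theta(\delta)$, and all others have mass $O(\delta^2)$. So $\phi_i$ and $v_i$ are $\Theta(\delta)$ for every $i$. But all neighbors of $\{2,3\}$ have mass $O(\delta^2)$, so $t_{\rm rel}=\Omega(1/\delta)$.

For four independent elements of probability $\delta$, the $\phi_i$ and $v_i$ are again $\Theta(\delta)$, while $t_{\rm rel}=O(1)$. Both bounds of Theorem 1 are therefore attained, up to their dependence on $N$.

## 5 Discussion and Open Problems

For SR measures with non-extreme marginals, exchange moves are needed for fast mixing exactly when some element rarely flips. For arbitrary marginals, they are needed exactly when some subcube is rarely left.

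Our powers of $N$ are large, so the results locate the boundary of polynomial mixing without giving practical step counts. We do not know whether $t_{\rm rel}=O(N/\phi_*)$ always holds, or whether the square in Theorem 4 is necessary. It is also open whether Theorem 1 extends to the bases of an arbitrary matroid with one element projected out, where (F2) can fail.

## A Proof of Thm. 1

Fix $f:2^V\to\mathbb R$ and write $\mathcal E=\mathcal E(f)$. We may assume $\phi_*>0$. We prove
$$\mathrm{Var}_\pi f\le CN^{17}\,\mathcal E/\phi_*,\tag{A.1}$$
which gives the theorem by (1.2).

### A.1 Comparing Slices

A *slice* is $\pi$ conditioned on a subcube and a size. It equals the corresponding conditioning of $\mu$, so it is SR.

A *band* $P$ consists of a subcube and two consecutive sizes, each of positive mass within that subcube. Let $\alpha$ and $\beta$ be its lower and upper slices, and let $W(P)$ be the smaller of the two $\pi$-masses. The edges of $P$ are those joining its two levels. Write $\mathcal E(P)$ and $\phi_i(P)$ for their contributions to $\mathcal E$ and $\phi_i$. For any function $u$, put
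$$D_P(u)^2=\sum_{S\subset T}\min\{\alpha(S),\beta(T)\}\,(u(S)-u(T))^2 .$$
The definitions give
$$\phi_i(P)\le W(P),\qquad W(P)\,D_P(f)^2\le\mathcal E(P).\tag{A.2}$$
The coupling from (F2) gives $(S,T)$ probability at most $\min\{\alpha(S),\beta(T)\}$. Therefore
$$|\mathbb E_\alpha u-\mathbb E_\beta u|\le D_P(u),\qquad\bigl|\|u\|_\alpha-\|u\|_\beta\bigr|\le D_P(u).\tag{A.3}$$

The differences $\mathbb E_\beta X_l-\mathbb E_\alpha X_l$ sum to one. Fix a maximizer $l$ and call it the *pivot* of $P$. With $s=\mathbb E_\alpha X_l$ and $t=\mathbb E_\beta X_l$, we have $t-s\ge1/N$. The coupling has $T=S+l$ with probability $t-s$, so
$$W(P)\le N\phi_l(P).\tag{A.4}$$
Let $\alpha_0,\alpha_1,\beta_0,\beta_1$ be the slices obtained by conditioning on $X_l=0$ or $X_l=1$. Since $t>s$, the slices $\alpha_0$ and $\beta_1$ always exist.

**Lemma 5.** *For every $u$, the four numbers $\|u\|_\alpha$, $\|u\|_\beta$, $\|u\|_{\alpha_0}$, $\|u\|_{\beta_1}$ lie within $7N\,D_P(u)$ of one another.*

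*Proof.* Write $D=D_P(u)$, and write $a,b,a_0,a_1,b_0,b_1$ for the norms of $u$ under the six slices. Set $a_1=b_1$ if $s=0$, and $b_0=a_0$ if $t=1$.

We have $s\min\{\alpha_1,\beta_1\}\le\min\{\alpha,\beta\}$ and $(1-t)\min\{\alpha_0,\beta_0\}\le\min\{\alpha,\beta\}$ on edges. Applying (A.3) in the two smaller subcubes gives
$$\sqrt s\,|a_1-b_1|\le D,\qquad\sqrt{1-t}\,|a_0-b_0|\le D.$$
Let $G(x)=(xb_1^2+(1-x)a_0^2)^{1/2}$. Since $a^2=sa_1^2+(1-s)a_0^2$ and $b^2=tb_1^2+(1-t)b_0^2$, the triangle inequality in $\mathbb R^2$ gives $|a-G(s)|\le D$ and $|b-G(t)|\le D$. Also $|a-b|\le D$. Unless $a_0=b_1=0$, it follows that
$$3D\ge|G(t)-G(s)|=\frac{(t-s)\,|b_1^2-a_0^2|}{G(t)+G(s)}\ge\frac{|b_1-a_0|}{2N}.$$
So $|b_1-a_0|\le6ND$ in all cases. Both $G(s)$ and $G(t)$ lie between $a_0$ and $b_1$, which finishes the proof. ∎

A *child* of $P$ is a band obtained by fixing its pivot. Every child has $\alpha_0$ or $\beta_1$ as one of its slices. For edge weights $\omega$, let $\omega(P)$ be their sum over the edges of $P$.

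**Lemma 6.** *Let $\omega,\xi\ge0$ be edge weights, with $\omega$ supported on $i$-edges of positive capacity, and suppose $\omega(P_0)>0$. There are bands $P_0,\dots,P_r$ with $r<N$, each a child of the previous one, such that $i$ is the pivot of $P_r$ and*
$$\omega(P_m)>0,\qquad\frac{\xi(P_m)}{\omega(P_m)}\le\frac{\xi(P_0)}{\omega(P_0)}\quad\text{for all }m.$$

*Proof.* Suppose the current pivot is not $i$. Fixing it divides the $i$-edges between two subcubes. Their $\omega$-weights add up to that of the current band, and their $\xi$-weights add up to at most that of the current band. So one of them has positive $\omega$-weight and no larger ratio. It contains an edge of positive capacity, and is therefore a band. Each step removes a free element other than $i$, so the process ends within $N-1$ steps. ∎

### A.2 Transporting Exchanges

In a band, let $\psi=\sqrt\alpha$ on the lower level and $\psi=\sqrt\beta$ on the upper level. Write $Ri$ for $R\cup\{i\}$, and so on.

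**Lemma 7.** *If $i,j,l\notin R$ are distinct free elements and $Ri$ lies in the lower level, then*
$$|\psi(Ri)\psi(Rjl)-\psi(Rj)\psi(Ril)|\le\psi(Rl)\psi(Rij).$$

*Proof.* Condition $\mu$ on the two sizes of the band and on $S\setminus\{i,j,l\}=R$. If this event is null, there is nothing to prove. By (F1) and (F3), for all real $\zeta$,
$$\bigl(\mu(Ri)+\mu(Ril)\zeta\bigr)\bigl(\mu(Rj)+\mu(Rjl)\zeta\bigr)-\mu(Rl)\mu(Rij)\zeta\ge0 .$$
Put $A_1=\mu(Ri)\mu(Rjl)$, $A_2=\mu(Rj)\mu(Ril)$ and $A_3=\mu(Rl)\mu(Rij)$. The discriminant condition is $(A_1+A_2-A_3)^2\le4A_1A_2$, so $A_3\ge(\sqrt{A_1}-\sqrt{A_2})^2$. Each product has one factor from each level, so normalizing the levels preserves this inequality. ∎

Set $M=448N^{5/2}$. For $i\ne j$, and $S$ of positive mass with $i\in S$ and $j\notin S$, write $S^{ij}=S-i+j$ and define
$$\theta_{ij}(S)=\min\Bigl\{1,\frac1M\sqrt{\frac{\pi(S^{ij})}{\pi(S)}}\Bigr\},\qquad u_{ij}(S)=\theta_{ij}(S)\bigl(f(S)-f(S^{ij})\bigr).$$
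Put $u_{ij}=0$ elsewhere. For a slice $\nu$, define the nonnegative array $Y(\nu)$ by
$$Y_{ij}(\nu)^2=\sum_{S\ni i,\ S\not\ni j}\min\{\nu(S),\nu(S^{ij})/M^2\}\bigl(f(S)-f(S^{ij})\bigr)^2 .$$
Then $Y_{ij}(\nu)=\|u_{ij}\|_\nu$ if $i$ and $j$ are both free, and $Y_{ij}(\nu)=0$ otherwise. Let $|Y|$ denote the largest absolute entry of an array. By (F4),
$$\mathrm{Var}_\nu f\le M^2N^2\,|Y(\nu)|^2.\tag{A.5}$$

The factor $M$ favors exchanges that lead to much heavier sets. This is what makes the error term in the next lemma small.

**Lemma 8.** *Let $i\ne j$ be free in a band $P$, and let $Z=\max\{|Y(\alpha)|,|Y(\beta)|\}$. Then*
$$D_P(u_{ij})\le\sqrt N\,\bigl(3M\,D_P(f)+2Z/M\bigr).$$

*Proof.* For an edge of $P$, put $d(x,x')=\min\{\psi(x),\psi(x')\}\,|f(x)-f(x')|$, so that $D_P(f)^2=\sum d^2$. Fix an $l$-edge $\{x,x'\}$ with $m=\min\{\psi(x),\psi(x')\}>0$. We bound
$$\Delta=m\,|u_{ij}(x)-u_{ij}(x')|.$$
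If neither endpoint contains $i$ and omits $j$, then $\Delta=0$. So assume that $x$ does, and put $y=x^{ij}$ and $\theta=\theta_{ij}(x)$. Note that $m\theta\le\psi(y)/M$.

*Case $l\in\{i,j\}$.* Here $u_{ij}(x')=0$ and $x'$ is adjacent to $y$. Since $m\theta\le\min\{\psi(x),\psi(x'),\psi(y)\}$, we get $\Delta\le d(x,x')+d(x',y)$. These edges contribute at most $4D_P(f)^2$ to $\sum\Delta^2$.

*Case $l\notin\{i,j\}$.* The edge is $\{Ri,Ril\}$ for some $R$. Put $y'=(x')^{ij}$ and $\theta'=\theta_{ij}(x')$, and label the endpoints so that $\theta\ge\theta'$. Define
$$(z,z')=(Rl,Rij)\ \text{ if }x=Ri,\qquad(z,z')=(Rij,Rl)\ \text{ if }x=Ril.$$
In both cases $x,z',y,y',z,x'$ form a hexagon of edges, in this cyclic order. With $\kappa=m(\theta-\theta')$,
$$\Delta\le m\theta'\,\bigl|f(x)-f(y)-f(x')+f(y')\bigr|+\kappa\,|f(x)-f(y)|.$$
The number $m\theta'$ is at most each of $\psi(x),\psi(x'),\psi(y),\psi(y')$. So the first term is at most $d(x,x')+d(y,y')$.

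For the second term, we have $\kappa\le m$ and $\kappa\le\psi(y)/M$. Lemma 7 also gives
$$\kappa\le\frac mM\left|\frac{\psi(y)}{\psi(x)}-\frac{\psi(y')}{\psi(x')}\right|\le\frac{\psi(z)\psi(z')}{M\psi(x)}.$$

- If $\psi(z)\le M^2\psi(x)$, then $\kappa\le M\psi(z')$. Going from $x$ to $y$ through $z'$ gives
$$\kappa|f(x)-f(y)|\le M\bigl(d(x,z')+d(z',y)\bigr).$$
- If $\psi(z)>M^2\psi(x)$, then $\kappa\le\psi(z)/M^2$. Going through $x'$ and $z$ gives
$$\kappa|f(x)-f(y)|\le d(x,x')+d(x',z)+h/M,$$
where $h=\min\{\psi(y),\psi(z)/M\}\,|f(y)-f(z)|$.

Either way, $\Delta^2\le8M^2\sum_{\text{hexagon}}d^2+2h^2/M^2$.

For fixed $i,j$, each edge lies in at most $N-2$ hexagons, because the edge and $l$ determine $R$. The quantity $h^2$ is the term of $Y_{jl}(\alpha)^2$ indexed by $Rj$, or the term of $Y_{li}(\beta)^2$ indexed by $Rjl$. Summing over $R$ and $l$, and adding the first case, gives
$$D_P(u_{ij})^2\le9NM^2D_P(f)^2+4NZ^2/M^2.\qquad∎$$

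**Lemma 9.** *Put $\Lambda=42N^{3/2}M=O(N^4)$. For a band $P$, a slice $\nu\in\{\alpha,\beta\}$ and a slice $\nu'\in\{\alpha,\beta,\alpha_0,\beta_1\}$,*
$$|Y(\nu')-Y(\nu)|\le\frac{|Y(\nu)|}{16N}+\Lambda\,D_P(f).$$

*Proof.* Let $H$ be the maximum of $D_P(u_{ij})$ over free $i\ne j$. By (A.3), $Z\le|Y(\nu)|+H$. Since $2\sqrt N/M\le1/2$, Lemma 8 gives
$$H\le\sqrt N\,\bigl(6M\,D_P(f)+4|Y(\nu)|/M\bigr).$$
It remains to show that $|Y(\nu')-Y(\nu)|\le7NH$.

Entries with an index that is not free in $P$ vanish in both arrays. For entries whose indices are both free in $\nu'$, apply Lemma 5 to $u_{ij}$.

In the remaining entries, one index is the pivot $l$ and $Y_{ij}(\nu')=0$. Now $u_{lj}$ vanishes on the support of $\alpha_0$, and $u_{il}$ vanishes on the support of $\beta_1$. So one of the four numbers in Lemma 5 is zero, and $Y_{ij}(\nu)\le7NH$. ∎

### A.3 Completing the Proof

Consider a sequence of slices $\nu_0,\dots,\nu_n$ with $n\le2N$, in which each step is of the kind covered by Lemma 9. Let $B$ be $\Lambda$ times the sum of $D_P(f)$ over the bands used. Since $(1+\frac1{16N})^{2N}\le2$, iterating Lemma 9 gives
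$$\max_m|Y(\nu_m)|\le2\bigl(|Y(\nu_0)|+B\bigr),\qquad|Y(\nu_n)-Y(\nu_0)|\le\tfrac14|Y(\nu_0)|+\tfrac54B.\tag{A.6}$$

Let $\pi_k$ be $\pi$ conditioned on size $k$. Let $Q_k$ be the band of $2^V$ with sizes $k,k+1$, and let $k_*$ be a mode of $(p_k)$. For any collection of bands $Q_j$ that all have $W(Q_j)\ge W_0$, (A.2) and Cauchy–Schwarz give
$$\sum_jD_{Q_j}(f)\le\sqrt{N\mathcal E/W_0}.\tag{A.7}$$
By unimodality, we may take $W_0=p_k$ for the bands between sizes $k_*$ and $k$. We may take $W_0=W(Q_k)$ for the bands from size $k_*$ up to and including $Q_k$.

**The modal slice.** Put $Y^*=Y(\pi_{k_*})$. Suppose $|Y^*|>0$, and let $Y^*_{ij}$ be a largest entry. Then $i$ is active.

There are at most $N$ bands $Q_k$, and $\sum_k\phi_i(Q_k)=\phi_i$. So some $k$ has $\phi_i(Q_k)>0$ and
$$\frac{\mathcal E(Q_k)+\mathcal E/N}{\phi_i(Q_k)}\le\frac{2\mathcal E}{\phi_i}.$$
Move one size at a time from $\pi_{k_*}$ to a slice of $Q_k$. By (A.7) and $W(Q_k)\ge\phi_i(Q_k)$, the values $D_P(f)$ of these steps sum to at most $N\sqrt{2\mathcal E/\phi_i}$.

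Next apply Lemma 6 with $P_0=Q_k$. Take $\omega$ to be the capacity on $i$-edges, and $\xi$ the contribution of an edge to $\mathcal E$. By (A.2), each of the resulting bands satisfies
$$D_{P_m}(f)^2\le\mathcal E(P_m)/\phi_i(P_m)\le2\mathcal E/\phi_i.$$
Follow these at most $N$ bands, and end at the slice $\alpha_0$ of $P_r$.

The whole sequence has at most $2N$ steps and $B\le3N\Lambda\sqrt{\mathcal E/\phi_*}$. In its last slice $i$ is fixed, so the $(i,j)$ entry is zero. Thus (A.6) gives $|Y^*|\le\frac14|Y^*|+\frac54B$, and hence
$$|Y^*|^2\le CN^{10}\,\mathcal E/\phi_*.$$

**The other slices.** For $p_k>0$, (A.3), (A.6) and (A.7) give
$$|Y(\pi_k)|\le2|Y^*|+2\Lambda\sqrt{N\mathcal E/p_k},\qquad|\mathbb E_{\pi_k}f-\mathbb E_{\pi_{k_*}}f|\le\sqrt{N\mathcal E/p_k}.$$
Therefore $\sum_kp_k|Y(\pi_k)|^2\le CN^{10}\mathcal E/\phi_*$. By the law of total variance and (A.5),
$$\mathrm{Var}_\pi f\le M^2N^2\sum_kp_k|Y(\pi_k)|^2+N(N+1)\,\mathcal E\le CN^{17}\,\mathcal E/\phi_*.$$
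This proves (A.1). ∎

## B Proof of Thm. 4

We first show that a function of small energy cannot concentrate near the $i$-edges.

**Lemma 10.** *There is a universal $C_1\ge 1$ such that, for all $\pi$ of the form (1.1), all $i$ and all $f$,*
$$\sum_{i\text{-edges }e=\{x,x'\}}c(e)\bigl(f(x)^2+f(x')^2\bigr)\le C_1\bigl(N^2\phi_i\|f\|_\pi^2+N^4\mathcal E(f)\bigr).$$

*Proof.* Let $\omega(e)=c(e)\min\{f(x)^2,f(x')^2\}$ on $i$-edges, and $\omega=0$ elsewhere. For a band, put $n(P)=\max\{\|f\|_\alpha,\|f\|_\beta\}$. Summing over the lighter level shows that $\omega(P)\le W(P)\,n(P)^2$. We claim that
$$\omega(Q_k)\le4N\,n(Q_k)^2\,\phi_i(Q_k)+400N^4\,\mathcal E(Q_k).\tag{B.1}$$

Suppose not, and put $n_0=n(Q_k)$. Apply Lemma 6 with $P_0=Q_k$ and with the weights $\xi$ for which
$$\xi(P)=4Nn_0^2\,\phi_i(P)+400N^4\,\mathcal E(P).$$
All the resulting bands have $\xi(P_m)<\omega(P_m)$. Writing $n_m=n(P_m)$, (A.2) then gives $D_{P_m}(f)\le n_m/(20N^2)$. By Lemma 5 and (A.3),
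$$n_{m+1}\le n_m+\frac{7n_m}{20N}+\frac{n_{m+1}}{20N^2}.$$
So $n_{m+1}\le(1+\frac1{2N})n_m$, and $n_r\le2n_0$. Since $i$ is the pivot of $P_r$, (A.4) yields
$$\omega(P_r)\le4Nn_0^2\,\phi_i(P_r)\le\xi(P_r).$$
This contradiction proves (B.1).

By (A.3) and (A.7), $n(Q_k)\le\|f\|_{\pi_{k_*}}+\sqrt{N\mathcal E/W(Q_k)}$. Also $\phi_i(Q_k)\le W(Q_k)$ and $p_{k_*}\ge1/(N+1)$. Therefore
$$\sum_kn(Q_k)^2\phi_i(Q_k)\le2(N+1)\phi_i\|f\|_\pi^2+2N^2\mathcal E.$$
Sum (B.1) over $k$, and use $a^2+b^2\le3\min\{a^2,b^2\}+2(a-b)^2$. ∎

*Proof of Theorem 4.* The lower bound is (1.2) applied to indicators of subcubes. Fixing an active element to its less likely value shows that $\Phi\le1$. For the upper bound, assume $\Phi>0$ and put $\eta=\Phi/(4C_1N^3)$.

Build a binary tree of subcubes with root $2^V$. Split a node $G$ along $i$ if $i$ is active under $\pi(\cdot\mid G)$ and has flip probability $\phi_i<\eta$ under that measure. Stop when there is no such element. The tree has depth at most $N$, and its leaves partition $2^V$.

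Given $f$, let $\bar f$ be its conditional mean on the leaves. Subtract a constant so that $\bar f=0$ on a heaviest leaf. All other leaves have mass at most $1/2$. Applying (A.1) in each leaf gives
$$\|f-\bar f\|_\pi^2\le CN^{17}\,\mathcal E/\eta.\tag{B.2}$$

Let $\rho(x)\pi(x)$ be the total capacity of the edges from $x$ to other leaves, so that $0\le\rho\le N$. Each such edge is an $i$-edge inside a node that was split along $i$. Apply Lemma 10 to $\pi(\cdot\mid G)$ for every split node $G$, multiply by $\pi(G)$, and sum. Nodes of equal depth are disjoint, so
$$\mathbb E_\pi[\rho f^2]\le C_1\bigl(N^3\eta\|f\|_\pi^2+N^5\mathcal E\bigr).\tag{B.3}$$
By the definition of $\Phi$,
$$\Phi\|\bar f\|_\pi^2\le\mathbb E_\pi[\rho\bar f^2]\le2\,\mathbb E_\pi[\rho f^2]+2N\|f-\bar f\|_\pi^2 .$$
Combine this with (B.2), (B.3) and $\|f\|_\pi^2=\|\bar f\|_\pi^2+\|f-\bar f\|_\pi^2$ to get
$$\Phi\|f\|_\pi^2\le\tfrac12\Phi\|f\|_\pi^2+CN^{18}\,\mathcal E/\eta.$$
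Hence $\mathrm{Var}_\pi f\le\|f\|_\pi^2\le CN^{21}\mathcal E/\Phi^2$, and (1.2) finishes the proof. ∎

## C Proofs of the Corollaries

*Proof of Corollary 2.* By (F2), $\mathbb E[X_j\mid |S|=k]$ is nondecreasing in $k$, so $\mathrm{Cov}(X_j,|S|)\ge0$. For active $j\ne i$, the law of total covariance and negative correlation give
$$\mathrm{Cov}(X_i,|S|)=\mathbb E\,\mathrm{Cov}(X_i,|S|\mid X_j)+\frac{\mathrm{Cov}(X_i,X_j)\,\mathrm{Cov}(X_j,|S|)}{v_j}\le\mathbb E\,\mathrm{Cov}(X_i,|S|\mid X_j).$$
The conditional measures are SR, so we may repeat this for all $j\ne i$. This gives
$$\mathrm{Cov}(X_i,|S|)\le\mathbb E\,\mathrm{Var}\bigl(X_i\mid(X_j)_{j\ne i}\bigr)=\sum_{S\not\ni i}\frac{\pi(S)\pi(S+i)}{\pi(S)+\pi(S+i)}\le\phi_i.$$
For a DPP with marginal kernel $K=L(I+L)^{-1}$, the covariance equals $(K-K^2)_{ii}=[L(I+L)^{-2}]_{ii}$. The element $i$ is active exactly when $L_{ii}>0$. Apply Theorem 1. ∎

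*Proof of Corollary 3.* Unimodality gives $\sum_kW(Q_k)=q$, so $\phi_i\le q$ by (A.2). The coupling in (F2) has total mass one, so $\sum_i\phi_i(Q_k)\ge W(Q_k)$, and hence $\sum_i\phi_i\ge q$. By symmetry all $\phi_i$ are equal, so they lie in $[q/N,\,q]$. Apply Theorem 1. ∎
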